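# Coverage error of bootstrap confidence bands for the Lorenz curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample of size $n$ from any nondegenerate distribution on $[0,\infty)$ with finite mean, and a resample size $m$ of the order of $n$. We prove that the coverage error of the constant-width bootstrap band for the Lorenz curve is at most a constant times the expected sample range divided by the expected absolute centred sample sum. The constant depends only on the level and on the bounds for $m/n$. Over the distributions whose standardized $L^p$ norm is at most $M$, where $2<p\le\infty$ and $M\ge2$, the worst coverage error has exact order $n^{1/p-1/2}$. The bootstrap estimates the law of the maximal deviation consistently if and only if the distribution is attracted to the normal law.

**1. Introduction.** The bootstrap of Efron (1979) estimates the law of a statistic by recomputing it on samples from the empirical distribution. Bickel and Freedman (1981) justified the resulting bands for distribution and quantile functions. Our source paper, cited as [S], does the same for the mean residual life function, the total time on test transform and the Lorenz curve; see also S. Csörgő and Mason (1989) and, for censored data, Horváth and Yandell (1987). We improve the Lorenz curve theorem, Theorem 3 of [S]. The other two functions are not treated here.

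Let $X,X_1,X_2,\dots$ be independent with distribution function $F$ and quantile function $Q$. *Throughout, $X\ge0$ is nondegenerate and $\mu=EX<\infty$.* The Lorenz curve is
$$L_F(u)=\mu^{-1}\int_0^uQ(s)\,ds,\qquad 0\le u\le1 .$$
To the unit mass at zero we assign the curve $u$. Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$, and $\tilde F_{m,n}$ that of $m$ conditionally independent draws $\tilde X_1,\dots,\tilde X_m$ from $F_n$. Their quantile functions are $Q_n,\tilde Q_{m,n}$ and their Lorenz curves are $L_n,\tilde L_{m,n}$. Write $\|\cdot\|$ for the supremum norm, and $\Pr^*,E^*$ for probability and expectation given the sample. Put
$$H_n(x)=\Pr\{\sqrt n\|L_n-L_F\|\le x\},\qquad \tilde H_{m,n}(x)={\Pr}^*\{\sqrt m\|\tilde L_{m,n}-L_n\|\le x\}.$$
The bootstrap band is $L_n\pm c_{m,n}/\sqrt n$, where $c_{m,n}=\inf\{x:\tilde H_{m,n}(x)\ge1-\alpha\}$. Its coverage probability is
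$$\pi_{m,n}(F)=\Pr\{\sqrt n\|L_n-L_F\|\le c_{m,n}\}.$$
As in [S], we suppose that for some $\kappa\ge1$
$$n/\kappa\le m\le\kappa n.\tag{1.1}$$

Theorem 3 of [S] approximates $\sqrt m(\tilde L_{m,n}-L_n)$ by Gaussian processes within $o_P(1)$, provided that $EX^2<\infty$ and $Q$ is continuous. It gives $\pi_{m,n}(F)\to1-\alpha$, without a rate. The limit theory behind it is due to Goldie (1977) and M. Csörgő, S. Csörgő and Horváth (1986). Goldie also treated gaps in the support, in a weaker topology. Beare and Kaji (2026) have shown that the two conditions of [S] are necessary as well as sufficient for the uniform weak convergence of $\sqrt n(L_n-L_F)$. An argument based on this convergence can therefore go no further.

We work directly with the supremum and obtain a finite-sample bound on the coverage error for every $F$. The bound has the best possible order on moment classes, and it leads to the exact condition for consistency, which allows infinite variance.

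The closest quantitative results we know concern maxima of finitely many standardized linear statistics. For their Gaussian approximation, Chernozhukov, Chetverikov, Kato and Koike (2026) obtain the sharp power $n^{1/p-1/2}$ under $p$-th moment envelopes. Lopes and Masini (2026) give nearly root-$n$ bootstrap bounds under light tails. These bounds carry logarithms of the dimension and require more than two moments. Our bound concerns a nonlinear statistic indexed by a continuum, and it has no logarithm.

Section 2 states the theorems and Section 3 gives examples. Section 4 develops the tools, and Section 5 contains the proofs of the theorems.

**2. Bootstrapped Lorenz processes and confidence bands.**

2.1. Let $R_n=\max_{i\le n}X_i-\min_{i\le n}X_i$, and define
$$\rho_n(F)=\frac{ER_n}{E|X_1+\dots+X_n-n\mu|}.$$

THEOREM 1. *For $0<\alpha<1$ and $\kappa\ge1$ there is a constant $C(\alpha,\kappa)$ such that*
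$$|\pi_{m,n}(F)-(1-\alpha)|\le C(\alpha,\kappa)\,\rho_n(F)$$
*for all $n\ge2$, all $m$ satisfying (1.1), and all nondegenerate $F$ on $[0,\infty)$ with finite mean.*

Write $E_pV=(E|V|^p)^{1/p}$, with the essential supremum for $p=\infty$. Let $\mathcal F(p,M)$ consist of those $F$ for which $E_p(X-\mu)\le M E_2(X-\mu)<\infty$.

THEOREM 2. *Let $2<p\le\infty$, $M\ge2$ and $0<\alpha<1$. There are positive $c,C,n_0$, depending only on $p,M,\alpha,\kappa$, such that for $n\ge n_0$ and $m$ satisfying (1.1),*
$$c\,n^{1/p-1/2}\le\sup_{F\in\mathcal F(p,M)}|\pi_{m,n}(F)-(1-\alpha)|\le C\,n^{1/p-1/2}.$$

The lower bound describes the worst case. For an individual $F$ the error may be smaller.

2.2. Let DAN denote the domain of attraction of the normal law. It governs the bootstrap of the mean (Giné and Zinn (1989); S. Csörgő and Mason (1989)), and it governs our statistic as well.

THEOREM 3. *Let $F$ be nondegenerate on $[0,\infty)$ with finite mean, and let $m=m(n)$ satisfy (1.1). Then*
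$$\sup_x|\tilde H_{m,n}(x)-H_n(x)|=o_P(1)\tag{2.1}$$
*if and only if $F\in\mathrm{DAN}$. In that case $\rho_n(F)\to0$, and so $\pi_{m,n}(F)\to1-\alpha$ for every $0<\alpha<1$.*

Necessity is asserted for (2.1), not for correct coverage at a given level.

2.3. The last theorem concerns the whole process. Put
$$a=Q(1/n),\qquad b=Q(1-1/n),\qquad \varphi_n(x)=(x\vee a)\wedge b.\tag{2.2}$$

THEOREM 4. *Let $F\in\mathrm{DAN}$ and assume (1.1). On a suitable probability space there are Brownian bridges $\tilde B_n$, each independent of $\{X_i\}_{i\ge1}$, and random points $\tau_n(u)$ between $Q_n(u)$ and $\tilde Q_{m,n}(u)$, such that with $\tilde Z_n(t)=-\int_a^{\varphi_n(t)}\tilde B_n(F(x))\,dx$,*
$$\sup_{0<u<1}\Big|\sqrt m(\tilde L_{m,n}-L_n)(u)-\frac{\tilde Z_n(\tau_n(u))-L_F(u)\tilde Z_n(\infty)}{\mu}\Big|=O_P\Big(\frac{ER_n}{\sqrt n}\Big).$$

We check at the end of Section 5 that this contains Theorem 3 of [S].

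**3. Examples.** For the exponential, geometric and Poisson laws, $ER_n=O(\log n)$. The coverage error is then $O(n^{-1/2}\log n)$, although $Q$ has jumps in the last two cases.

For the Pareto tail $1-F(x)=x^{-2}$, $x\ge1$, the variance is infinite. Here $ER_n\le2\sqrt n$, and the centred sum divided by $\sqrt{n\log n}$ is asymptotically standard normal. The coverage error is $O((\log n)^{-1/2})$.

For finite $p$, the lower bound in Theorem 2 comes from the law
$$\Pr\{X=1\}=\tfrac23\big(1-\tfrac1{2n}\big),\quad \Pr\{X=2\}=\tfrac13\big(1-\tfrac1{2n}\big),\quad \Pr\{X=h\}=\tfrac1{2n},\tag{3.1}$$
where $h=n^{1/p}/4$. Up to scale, the maximal deviation is nearly the absolute value of a normal variable plus that of a small centred Poisson variable. The bootstrap underestimates the mean of the second term, and the band undercovers.

**4. Technical tools.** In this section $C$ denotes absolute constants. Write $f_t(x)=x\wedge t$ for $0\le t\le\infty$, and $Pf=\int f\,dP$. For a law $P$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$, a function $g\in C[0,\infty]$ and a signed measure $\nu$, put
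$$K_P(t)=\frac1\mu\int_{[0,t]}x\,dP,\qquad N_P(g)=\|g-K_P\,g(\infty)\|,\qquad[\nu]=\sup_t\Big|\int_{[0,t]}x\,d\nu\Big|.$$
Thus $N_P$ is a seminorm and $N_P(g)\le2\|g\|$.

For finite $t$, call $(t,u)$ a *$P$-pair* if $P[0,t)\le u\le P[0,t]$. For such a pair, $K_P(t-)\le L_P(u)\le K_P(t)$, with equality on the right when $u=P[0,t]$. Hence
$$|g(t)-L_P(u)g(\infty)|\le N_P(g)\quad\text{on $P$-pairs}.\tag{4.1}$$

The first proposition linearizes the distance between two Lorenz curves with a quadratic error. It starts from the conjugacy of integrated distribution and quantile functions (Ogryczak and Ruszczyński (2002)), which Beare and Kaji (2026) also use. A form of (4.2) appears in Theorem 3.1 of Gribkova, Wang and Zitikis (2025).

PROPOSITION 1. *Let $P,P'$ be laws on $[0,\infty)$ with finite means $\mu>0$, $\mu'$ and Lorenz curves $L,L'$. Put $d(t)=(P'-P)f_t$ and $\varepsilon=[P'-P]/\mu$.*

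(a) *If $V\sim P$ and $V'\sim P'$, then $\|L'-L\|\le2E|V'-V|/\mu$.*

(b) *For $0<u<1$ there is a $\tau$ between the $u$-quantiles of $P$ and $P'$ with $\mu'(L'-L)(u)=d(\tau)-L(u)d(\infty)$.*

(c) *If $\varepsilon\le1/2$, then $|\mu'/\mu-1|\le\varepsilon$, $\|K_{P'}-K_P\|\le2\varepsilon$, and*
$$\big|\,\mu\|L'-L\|-N_P(d)\,\big|\le8\varepsilon\|d\|.$$

*Proof.* Since $d(\infty)=\mu'-\mu$,
$$\mu'L'-\mu L=\mu'(L'-L)+L\,d(\infty)=\mu(L'-L)+L'd(\infty).$$
Both $\|\mu'L'-\mu L\|$ and $|d(\infty)|$ are at most the $L^1$ distance of the quantile functions, which is at most $E|V'-V|$. This proves (a).

If $Q$ is the quantile function of $P$, then $\mu L(u)\ge\int_0^u(Q\wedge t)\ge Pf_t-(1-u)t$, with equality on $P$-pairs. The same holds for $P'$. Therefore
$$\mu'L'(u)-\mu L(u)\ \begin{cases}\ge d(t)&\text{on $P$-pairs},\\ \le d(t)&\text{on $P'$-pairs}.\end{cases}\tag{4.2}$$
The continuity of $d$ gives (b).

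The first bound in (c) is immediate. The second follows from $\mu(K_{P'}-K_P)=(\mu'K_{P'}-\mu K_P)+(\mu-\mu')K_{P'}$. For the third, put $w=d-K_Pd(\infty)$ and $w'=d-K_{P'}d(\infty)$, so that $\|w-w'\|\le2\varepsilon\|d\|$.

Taking $u=P[0,t]$ and $u=P'[0,t]$ in (4.2) gives $w\le\mu'\|L'-L\|$ and $-w'\le\mu\|L'-L\|$. Taking $t$ to be the two $u$-quantiles and using (4.1) gives $-\|w\|/\mu'\le L'-L\le\|w'\|/\mu$. Hence
$$\frac{\|w\|-2\varepsilon\|d\|}{1+\varepsilon}\le\mu\|L'-L\|\le\frac{\|w\|+2\varepsilon\|d\|}{1-\varepsilon}.$$
Since $\|w\|=N_P(d)\le2\|d\|$, the claim follows. ∎

For the rest of the section, $Y$ has a law $P$ on a compact interval $[a,b]\subset[0,\infty)$, with mean $\mu$ and variance $\sigma^2>0$. With a Brownian bridge $B$, let
$$Z_P(t)=-\int_0^tB(P[0,x])\,dx,\qquad G=Z_P/\sigma,\qquad H(x)=\Pr\{N_P(G)\le x\}.$$
The covariance of $Z_P$ is $\operatorname{Cov}(Y\wedge t,Y\wedge t')$. The Cameron–Martin unit ball $\mathcal K$ of $G$ lies in the unit ball of $C[0,\infty]$, because $\operatorname{Var}G(t)\le1$.

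Let $\Phi$ be the standard normal distribution function. We use four classical facts (see Bogachev (1998)), in which $A$ is a closed set and $y\ge0$.

- *Isoperimetry:* $\Pr\{G\in A+y\mathcal K\}\ge\Phi(\Phi^{-1}(\Pr\{G\in A\})+y)$.
- *Shift inequality:* $\Pr\{G+k\in A\}\ge e^{-y^2/2}\Pr\{G\in A\}$ if $A=-A$ and $k\in y\mathcal K$.
- Gaussian measures are log-concave.
- *Šidák's inequality:* $\Pr\{|V_i|\le x_i\text{ for all }i\}\ge\prod_i\Pr\{|V_i|\le x_i\}$ for centred jointly Gaussian $V_i$.

Part (c) below turns coupling errors into probability errors without loss. On the real line, the device of letting each of two independent summands smooth the other appears in Mattner's (2024) convolution inequality. Randomly centred small balls, which enter our proof, were studied by Dereich and Lifshits (2005).

PROPOSITION 2. (a) *$E_4\|G\|\le C$.*

(b) *There is a $P$-pair with $\sigma^2/144\le\operatorname{Var}(Y\wedge t-L_P(u)Y)\le\sigma^2$. Consequently $H(x)\le10x$ for $x\ge0$.*

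(c) *Let $(G_1,A_1)$ and $(G_2,A_2)$ be independent, where $G_i$ is a copy of $G$ and $A_i\ge0$. Put $S=N_P((G_1+G_2)/\sqrt2)$. For $x\ge x_0>0$,*
$$\Pr\{|S-x|\le A_1+A_2\}\le C(x_0)\sum_{i=1}^2E_2\{E(A_i\mid G_i)\},$$
*where $C(x_0)$ does not depend on $P$. In particular, $H$ is continuous.*

(d) *If $H(c)=\Phi(z)$ and $y>0$, then $H(c+2y)\ge\Phi(z+y)$ and $H(c-2y)\le\Phi(z-y)$.*

*Proof.* (a) For $t<t'$, the variables $Y\wedge t$ and $Y\wedge t'-Y\wedge t$ are nondecreasing functions of $Y$, so their covariance is nonnegative. Thus $v(t)=\operatorname{Var}G(t)$ increases continuously from 0 to 1, and
$$\operatorname{Var}(G(t')-G(t))\le v(t')-v(t).$$
For each dyadic $s\in[0,1]$ choose $t_s$ with $v(t_s)=s$. The $2^j$ increments $\Gamma_{j,i}$ of $s\mapsto G(t_s)$ over the dyadic intervals of length $2^{-j}$ have variance at most $2^{-j}$. Each $G(t)$ is an $L^2$ limit of variables $G(t_s)$. Binary expansion of $s$ therefore gives
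$$\|G\|\le\sum_{j\ge0}\max_i|\Gamma_{j,i}|\quad\text{a.s.}$$
The $j$-th term has $L^4$ norm at most $(3\cdot2^{-j})^{1/4}$, which proves (a). Since $\sum_{j\ge0}2^{-j/4}<7$, Šidák's inequality also gives, for $x>0$,
$$\Pr\{\|G\|\le x\}\ge\beta(x):=\prod_{j\ge0}\{2\Phi(x2^{j/4}/7)-1\}^{2^j}>0.\tag{4.3}$$

(b) For $i=1,2$, let $L_P(u_i)=i/3$, let $t_i$ be the $u_i$-quantile, and put $\psi_i=Y\wedge t_i-iY/3$. Convexity of $L_P$ gives $1-u_2\le(1-u_1)/2$.

The variables $Y_-=(t_1-Y)^+$ and $Y_+=(Y-t_2)^+$ have product zero. They are nonzero with probabilities at most $u_1$ and $1-u_2$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(Y_-,Y_+)^2=(EY_-)^2(EY_+)^2\le\frac{u_1}{1-u_1}\,\frac{1-u_2}{u_2}\operatorname{Var}Y_-\operatorname{Var}Y_+\le\tfrac12\operatorname{Var}Y_-\operatorname{Var}Y_+ .$$
Hence $\operatorname{Var}Y_-\le2\operatorname{Var}(Y_-+Y_+)$. Now $Y_-+Y_+=t_1-\psi_1-\psi_2$ and $Y/3=t_1-Y_--\psi_1$, so
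$$\sigma\le3(2\sqrt2+1)\max_i(\operatorname{Var}\psi_i)^{1/2}\le12\max_i(\operatorname{Var}\psi_i)^{1/2}.$$
The upper variance bound holds because $\psi_i$ is a 1-Lipschitz function of $Y$. By (4.1), $N_P(G)$ dominates the absolute value of a normal variable with variance at least $1/144$. This gives $H(x)\le10x$.

(c) The function $q_g(y)=\Pr\{N_P(g+G_2)\le\sqrt2y\}$ is nondecreasing and log-concave in $y$. Put $\ell(g)=-\log q_g(x_0/2)$, and suppose it is finite. Then $q_g$ is continuous on $(x_0/2,\infty)$. On $[3x_0/4,\infty)$ the slope of $\log q_g$, and hence that of $q_g$, is at most $4\ell(g)/x_0$. Thus
$$\Pr\{|S-x|\le y\mid G_1=g\}\le8y(1+\ell(g))/x_0\tag{4.4}$$
for $0\le y\le x_0/4$. For larger $y$ the bound is trivial.

Let $\eta=x_0/8$, and suppose $\|g-k\|\le\eta$ for some $k\in y\mathcal K$. By the shift inequality,
$$q_g(x_0/2)\ge\Pr\{\|k+G_2\|\le\eta\}\ge e^{-y^2/2}\beta(\eta).$$
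Isoperimetry and (4.3) now give
$$\Pr\{\ell(G_1)>y^2/2-\log\beta(\eta)\}\le1-\Phi(\Phi^{-1}(\beta(\eta))+y).$$
Hence $E_2\ell(G_1)\le C(x_0)$. Conditioning on $(G_1,A_1)$ and using (4.4),
$$\Pr\{|S-x|\le2A_1\}\le\frac{16}{x_0}E\{E(A_1\mid G_1)(1+\ell(G_1))\}.$$
Apply the Cauchy–Schwarz inequality, and add the corresponding bound for $A_2$.

(d) This is isoperimetry, since $N_P\le2$ on $\mathcal K$. ∎

Next we couple the integrated empirical process with $Z_P$. We use the dyadic scheme of Komlós, Major and Tusnády (1975), in the Haar form of Koltchinskii (1994) and Rio (1994). Intervals are halved by length, whatever their probability.

Rio (2009) proved the following. If $V$ is a sum of independent centred variables $V_i$ with total variance $v>0$, then its quantile coupling with a standard normal $\xi$ satisfies $E(V-\sqrt v\xi)^2\le Cv^{-1}\sum EV_i^4$. For a binomial variable $V$ with parameters $k\ge0$ and $0\le\theta\le1$, this gives
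$$E\big(V-k\theta-\sqrt{k\theta(1-\theta)}\,\xi\big)^2\le C.\tag{4.5}$$

Let $\delta=b-a$. Let $\mathcal D_j$ be the nested partitions of $[a,b]$ into $2^j$ intervals $J$ of length $|J|=\delta2^{-j}$. For a signed measure $\nu$, put $\gamma_J(\nu)=0$ if $P(J)=0$, and otherwise
$$\gamma_J(\nu)=P(J)^{-1/2}\Big\{|\nu(J)|+\frac1{|J|}\int_J|\nu(J\cap(y,\infty))|\,dy\Big\}.$$
Define the subadditive functional
$$|\nu|_P=\sum_{j\ge1}2^{-j}\Big(\sum_{J\in\mathcal D_j}\gamma_J(\nu)^2\Big)^{1/2}.$$

PROPOSITION 3. (a) *Let $P'$ be a law on $[a,b]$ that vanishes on every $P$-null dyadic interval, and let $P'_k$ be the empirical measure of $k$ independent draws from $P'$. From these draws and independent uniform variables one can construct a copy $Z$ of $Z_P$ with*
$$E_2\sup_t|k(P'_k-P')f_t-\sqrt kZ(t)|\le C\delta\,(1+\sqrt k\,|P'-P|_P).$$

(b) *If $P_k$ is the empirical measure of $k$ independent draws from $P$ and $\nu=k(P_k-P)$, then*
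$$E_2|\nu|_P\le5\sqrt k,\qquad E_4[\nu]\le C(\sqrt{kb\mu}+b).$$

*Proof.* (a) If $P(J)=0$, let $P(\cdot\mid J)$ be the unit mass at the midpoint of $J$. If $P'(J)=0$, let $P'(\cdot\mid J)=P(\cdot\mid J)$. For a dyadic interval $I$ with left and right halves $I^-,I^+$, put
$$d_I(t)=P(f_t\mid I^+)-P(f_t\mid I^-),\qquad w_I=\{P(I^-)P(I^+)/P(I)\}^{1/2},$$
where $0/0=0$. Define $d'_I,w'_I$ in the same way from $P'$, and let $\theta_I=P'(I^+)/P'(I)$. The function $d_I$ is continuous and nondecreasing. It vanishes to the left of $I$, is constant to the right of $I$, and is at most $|I|$. The same holds for $d'_I$.

Let $k_I$ be the number of draws in $I$. The conditional expectations of $f_t$ given $\mathcal D_j$ are uniformly within $\delta2^{-j}$ of $f_t$. Telescoping them gives
$$k(P'_k-P')f_t=\sum_{j\ge0}\sum_{I\in\mathcal D_j}d'_I(t)(k_{I^+}-\theta_Ik_I).$$
Given the counts down to level $j$, the $k_{I^+}$, $I\in\mathcal D_j$, are independent binomial variables with parameters $k_I,\theta_I$. The conditional randomized quantile transformation couples them with standard normal variables $\xi_I$. These are conditionally independent, and their conditional law does not depend on the earlier levels. Hence all the $\xi_I$ are independent. Set
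$$Z(t)=\sum_Iw_Id_I(t)\xi_I,\qquad Z'(t)=\sum_Iw'_Id'_I(t)\xi_I.$$

We use one maximal inequality repeatedly. Let $V_I$, $I\in\mathcal D_j$, be conditionally independent and centred. Let $g_I$ be nonrandom functions that vanish to the left of $I$ and are constant to the right of $I$. At each $t$, the sum $\sum g_I(t)V_I$ is a partial sum of the terms $g_I(\infty)V_I$ plus at most one further term. By Doob's inequality,
$$E_2\Big\|\sum_{I\in\mathcal D_j}g_IV_I\Big\|\le3\Big(\sum_{I\in\mathcal D_j}\|g_I\|^2EV_I^2\Big)^{1/2}.\tag{4.6}$$
In particular, the series for $Z$ and $Z'$, summed by levels, converge uniformly almost surely. By orthogonality of the Haar expansion, $Z$ has the covariance of $Z_P$.

Take $V_I=k_{I^+}-\theta_Ik_I-\sqrt kw'_I\xi_I$. By (4.5) and $E(\sqrt{k_I}-\sqrt{kP'(I)})^2\le1$, we have $EV_I^2\le C$. So (4.6) gives
$$E_2\sup_t|k(P'_k-P')f_t-\sqrt kZ'(t)|\le C\delta\sum_{j\ge0}2^{-j/2}.\tag{4.7}$$

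It remains to compare $Z'$ with $Z$. Write $\gamma_J=\gamma_J(P'-P)$. The function $xy/\sqrt{x^2+y^2}$ has partial derivatives in $[0,1]$ on the positive quadrant, so
$$|w'_I-w_I|\le\sum_{J=I^\pm}\big|\sqrt{P'(J)}-\sqrt{P(J)}\big|\le\gamma_{I^-}+\gamma_{I^+}.$$
Moreover,
$$P(J)\{P'(f_t\mid J)-P(f_t\mid J)\}=\int_J\{f_t-P'(f_t\mid J)\}\,d(P'-P).$$
The integrand is 1-Lipschitz and bounded by $|J|$. Integration by parts bounds the absolute value of the integral by $|J|\sqrt{P(J)}\gamma_J$. Since $w_I\le\sqrt{P(I^\pm)}$, we obtain
$$\|w'_Id'_I-w_Id_I\|\le2|I|(\gamma_{I^-}+\gamma_{I^+}).$$
Now (4.6) gives $E_2\|Z'-Z\|\le C\delta|P'-P|_P$. Together with (4.7), this proves (a).

(b) Since $E\nu(A)^2\le kP(A)$, we have $E_2\gamma_J(\nu)\le2\sqrt k$. Hence $E_2|\nu|_P\le2\sqrt k\sum_{j\ge1}2^{-j/2}\le5\sqrt k$. For $[\nu]$, symmetrize, condition on the draws $Y_l$, and apply the inequalities of Doob and Khintchine. This gives
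$$E[\nu]^4\le CE\Big(\sum Y_l^2\Big)^2\le C(kb\mu+b^2)^2.\qquad∎$$

**5. Proofs of Theorems 1, 2, 3, 4.** Constants may now depend on $\kappa$, and on $\alpha$ or $x_0$ where these appear. With the notation (2.2), let $Y=\varphi_n(X)$ have law $P$, mean $\mu_0$ and variance $\sigma^2$. Put
$$\delta=b-a,\qquad \omega=nE|X-Y|,\qquad s=\sigma\sqrt n,\qquad r=ER_n/s.$$

LEMMA 1. *If $n\ge2$ and $\rho_n(F)\le1/12$, then $s>0$, $r\le2\rho_n(F)$, and*
$$\delta+\omega\le3rs,\qquad n^{-1/2}\le\frac{3r}2,\qquad\frac s{n\mu_0}\le3r,\qquad\frac b{n\mu_0}\le12r^2.$$

*Proof.* With $v=F\wedge(1-F)$,
$$\delta+\omega=\int(1\wedge nv)\,dx,\qquad ER_n=\int\{1-(1-v)^n-v^n\}\,dx.$$
We have $1-(1-v)^n\ge(1-e^{-1})(1\wedge nv)$ and $v^n\le(1\wedge nv)/4$. Hence $\delta+\omega\le3ER_n$.

Next, $E|\sum X_i-n\mu|\le s+2\omega\le s+6ER_n$. The assumption on $\rho_n$ gives $s\ge\frac12E|\sum X_i-n\mu|$, and so $r\le2\rho_n$. The remaining bounds follow from $\sigma\le\delta/2$, $\sigma^2\le E(Y-a)^2\le\delta\mu_0$ and $b\le\mu_0+\delta$. ∎

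In the next two lemmas, $\rho_n(F)$ is below a constant that depends only on $\kappa$, chosen so that Lemma 1 applies and $m\ge2$.

Let $P_n$ be the empirical measure of the $Y_l=\varphi_n(X_l)$. Split the sample into two blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Apply Proposition 3(a), with $P'=P$, to the $Y_l$ of each block, and regard the auxiliary uniform variables as part of that block. After division by $\sigma$ we obtain independent copies $G_1,G_2$ of $Z_P/\sigma$. Put $G=(G_1+G_2)/\sqrt2$ and $S=N_P(G)$. Thus $S$ has distribution function $H$.

For a random variable $V\ge0$, write $V\prec y$ if $V\le A_1+A_2$, where $A_i\ge0$ depends only on block $i$ and $E_2\{E(A_i\mid G_i)\}\le Cy$. This relation is preserved by finite sums. By Proposition 2(c), it implies
$$EV\le Cy,\qquad\Pr\{|S-x|\le V\}\le C(x_0)y\quad(x\ge x_0>0).\tag{5.1}$$
Define
$$T=\frac{\mu_0\sqrt n}\sigma\|L_n-L_F\|,\qquad U=\frac1s\sum_{l\le n}|X_l-Y_l|,\qquad\varepsilon=\frac{[P_n-P]}{\mu_0},$$
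$$\Delta=r+U+\varepsilon+r\sqrt n\,|P_n-P|_P,\qquad\Omega=\{\varepsilon\le1/2\}.$$

LEMMA 2. *We have $\Delta\prec r$ and $|T-S|1_\Omega\prec r$. In particular, $\Pr(\Omega^c)\le Cr$.*

*Proof.* The function $\chi(y)=E(|X-Y|\mid Y=y)$ vanishes on $(a,b)$. It is at most $\omega$ at $a$ and $b$, since each of these points has $P$-mass at least $1/n$. Also $nE\chi(Y)=\omega$, so $E(\sum\chi(Y_l))^2\le2\omega^2$. The $G_i$ depend on the sample only through the $Y_l$. Hence $U\prec r$.

Write $n(P_n-P)=\nu_1+\nu_2$, where $\nu_i$ is the centred counting measure of block $i$. Subadditivity, Proposition 3(b) and Lemma 1 give $\sqrt n|P_n-P|_P\prec1$. They also give $\varepsilon\le\varepsilon_1+\varepsilon_2$, where $\varepsilon_i=[\nu_i]/(n\mu_0)$ satisfies $E_4\varepsilon_i\le Cr$. Thus $\Delta\prec r$. By Proposition 2(a),
$$\varepsilon\|G\|\le r\sum_{i=1}^2\{(\varepsilon_i/r)^2+\|G_i\|^2\}\prec r.\tag{5.2}$$

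Let $D(t)=\sqrt n(P_n-P)f_t/\sigma$. Proposition 3(a) and $|\sqrt{n_i/n}-2^{-1/2}|\le1/n$ give $\|D-G\|\prec r$.

On $\Omega$ the mean $\hat\mu$ of $P_n$ lies in $[\mu_0/2,3\mu_0/2]$. By Proposition 1(a),
$$\|L_n-L_{P_n}\|+\|L_F-L_P\|\le\frac{4sU+2\omega}{n\mu_0}.\tag{5.3}$$
Applying Proposition 1(c) to $P$ and $P_n$, we obtain on $\Omega$
$$|T-S|\le4U+6r+8\varepsilon\|D\|+2\|D-G\|\le4U+6r+8\varepsilon\|G\|+6\|D-G\|.$$
The last expression is $\prec r$. ∎

LEMMA 3. *Let $\tilde T=\mu_0\sigma^{-1}\sqrt m\|\tilde L_{m,n}-L_n\|$ and $x_0>0$. Almost surely on $\Omega$,*
$$\sup_{x\ge x_0}|{\Pr}^*\{\tilde T\le x\}-H(x)|\le C(x_0)\Delta.$$

*Proof.* Fix the sample. The variables $\tilde Y_l=\varphi_n(\tilde X_l)$ are independent draws from $P_n$. Let $\tilde P$ be their empirical measure. Split the resample into two blocks as before. Apply Proposition 3(a) to each block, with $P'=P_n$ and *the same $P$*. Its hypothesis holds almost surely.

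We obtain conditionally independent copies $\tilde G_1,\tilde G_2$ of $Z_P/\sigma$. Put $\tilde G=(\tilde G_1+\tilde G_2)/\sqrt2$, so that $N_P(\tilde G)$ has conditional distribution function $H$. In this proof, $\prec$ refers to the resample blocks under $\Pr^*$. Set
$$\tilde D(t)=\frac{\sqrt m}\sigma(\tilde P-P_n)f_t,\qquad\tilde U=\frac1s\sum_{l\le m}|\tilde X_l-\tilde Y_l|,\qquad\tilde\varepsilon=\frac{[\tilde P-P_n]}{\hat\mu}.$$

Proposition 3(a) gives $\|\tilde D-\tilde G\|\prec\Delta$. The conditional mean and variance of $\tilde U$ are at most $\kappa U$ and $\kappa U^2$, so $\tilde U\prec\Delta$. On $\Omega$, the bound for $[\nu]$ in Proposition 3(b), applied to $P_n$, shows that the two block contributions to $\tilde\varepsilon$ have conditional $L^4$ norm at most $Cr$. Hence $\Pr^*\{\tilde\varepsilon>1/2\}\le Cr$, and $\tilde\varepsilon\|\tilde G\|\prec r$ as in (5.2).

Suppose now that $\varepsilon,\tilde\varepsilon\le1/2$. The mean of $\tilde P$ is then at least $\mu_0/4$. By Proposition 1(a), replacing $\tilde L_{m,n},L_n$ by $L_{\tilde P},L_{P_n}$ changes $\tilde T$ by at most $C(U+\tilde U)$. By Proposition 1(c),
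$$\Big|\frac{\hat\mu\sqrt m}\sigma\|L_{\tilde P}-L_{P_n}\|-N_{P_n}(\tilde D)\Big|\le8\tilde\varepsilon\|\tilde D\|.$$
The same proposition gives $|N_{P_n}(\tilde D)-N_P(\tilde D)|\le2\varepsilon\|\tilde D\|$ and $|\mu_0/\hat\mu-1|\le2\varepsilon$. Consequently
$$|\tilde T-N_P(\tilde G)|\le C\{U+\tilde U+\|\tilde D-\tilde G\|+(\varepsilon+\tilde\varepsilon)\|\tilde G\|\}.$$
The right side is $\prec\Delta$, because $U$ and $\varepsilon$ are constants under $\Pr^*$. The conditional form of (5.1) completes the proof. ∎

*Proof of Theorem 1.* We may assume that $\rho_n(F)$ is small, since otherwise the bound is trivial. Choose $c$ with $H(c)=1-\alpha$, and let $x_0=(1-\alpha)/20$. By Proposition 2(b), $c\ge2x_0$.

The variable $\tilde c=\mu_0c_{m,n}/\sigma$ is the conditional $(1-\alpha)$-quantile of $\tilde T$. By Proposition 2(d) and Lemma 3, there are $C_1,\Delta_0>0$, depending only on $\alpha,\kappa$, such that on $\Omega_1=\Omega\cap\{\Delta\le\Delta_0\}$,
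$${\Pr}^*\{\tilde T\le c-C_1\Delta\}<1-\alpha<{\Pr}^*\{\tilde T\le c+C_1\Delta\}.$$
Thus $|\tilde c-c|\le C_1\Delta$ on $\Omega_1$. Also $\Pr(\Omega_1^c)\le Cr$ by Lemma 2.

If $\Omega_1$ occurs together with exactly one of the events $\{T\le\tilde c\}$ and $\{S\le c\}$, then
$$|S-c|\le|T-S|1_\Omega+C_1\Delta.$$
By Lemma 2, the right side is $\prec r$ with respect to the blocks of the original sample. Hence (5.1) gives
$$|\pi_{m,n}(F)-(1-\alpha)|\le Cr\le2C\rho_n(F).\qquad∎$$

*Proof of Theorem 2. Upper bound.* We have $ER_n\le2n^{1/p}E_p(X-\mu)$. The Marcinkiewicz–Zygmund inequality gives
$$E\Big|\sum X_i-n\mu\Big|\ge cE\Big\{\sum(X_i-\mu)^2\Big\}^{1/2}\ge c\sqrt n\,E|X-\mu|.$$
On $\mathcal F(p,M)$, Hölder's inequality gives $E|X-\mu|\ge c(p,M)E_p(X-\mu)$. Now apply Theorem 1.

*Lower bound for $p<\infty$.* Take $F$ from (3.1). Its standard deviation tends to $\sigma_0=\sqrt2/3$, and $E_p(X-\mu)\le11/12+o(1)$. Since $11/12<2\sigma_0$, we have $F\in\mathcal F(p,2)$ for large $n$. Put
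$$\zeta=\frac{h-2}{\sigma_0\sqrt n},\qquad\eta=\frac{\log^2n}{\sqrt n},\qquad z=\Phi^{-1}(1-\alpha/2)>0.$$
Then $\eta=o(\zeta)$ and $\zeta\log^2n\to0$.

Let $\Pi$ and $\tilde\Pi$ count the values $h$ in the sample and the resample. Call the sample regular if $\Pi\le\log n$ and $|F_n(1)-F(1)|\le n^{-1/2}\log n$. Call the resample regular if $\tilde\Pi\le\log^2n$ and $|\tilde F_{m,n}(1)-F_n(1)|\le n^{-1/2}\log n$. By binomial tail bounds, the sample is regular with probability $1-O(1/n)$. The same holds for the resample, uniformly over regular samples.

For two laws $P,P'$ on $\{1,2,h\}$, the function $d$ of Proposition 1 is piecewise linear and vanishes on $[0,1]$. It satisfies $d(2)=A$ and $d(h)=d(\infty)=A+A'$, where
$$A=(P-P')\{1\},\qquad A'=(h-2)(P'-P)\{h\}.$$
Let $K_0$ equal $0,\frac12,1$ on $[0,1),[1,2),[2,\infty]$, respectively. Then
$$2\|d-K_0d(\infty)\|=(|A|\vee|A'|)+|A'|.$$

For regular samples and resamples, apply Proposition 1(c) to $(F,F_n)$ and to $(F_n,\tilde F_{m,n})$. In both cases $\varepsilon$, $\|d\|$, $\|K_P-K_0\|$ and the distance of the mean from $4/3$ are $O(n^{-1/2}\log n)$. Therefore
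$$\sqrt{32n}\,\|L_n-L_F\|=(|V|\vee W)+W+O(\eta),$$
$$\sqrt{32m}\,\|\tilde L_{m,n}-L_n\|=(|\tilde V|\vee\tilde W)+\tilde W+O(\eta),$$
where
$$V=\sqrt n\{F_n(1)-F(1)\}/\sigma_0,\qquad W=\zeta|\Pi-\tfrac12|,$$
$$\tilde V=\sqrt m\{\tilde F_{m,n}(1)-F_n(1)\}/\sigma_0,\qquad\tilde W=\zeta\sqrt{n/m}\,|\tilde\Pi-m\Pi/n|.$$
Under regularity, $W$ and $\tilde W$ are uniformly $o(1)$.

Given $\Pi$, the count $nF_n(1)$ is binomial with parameters $n-\Pi$ and $2/3$. Given the sample and $\tilde\Pi$, the count $m\tilde F_{m,n}(1)$ is binomial with parameters $m-\tilde\Pi$ and $nF_n(1)/(n-\Pi)$. For regular values of the conditioning variables, the Berry–Esseen theorem shows that $V$ and $\tilde V$ have conditional distribution functions $\Phi+O(\eta)$.

We have $E^*\tilde W^2\le\zeta^2\Pi$, and hence $E^*\tilde W\le\zeta\sqrt\Pi\le\zeta\Pi$. Take $x=z+\zeta(\Pi+1/20)$. For a regular sample and large $n$, Taylor's formula gives
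$$\tilde H_{m,n}(x/\sqrt{32})=E^*\{2\Phi(x-\tilde W)-1\}+O(\eta)\ge1-\alpha+\tfrac1{10}\Phi'(z)\zeta-o(\zeta)>1-\alpha.$$
So $\sqrt{32}\,c_{m,n}\le x$, and
$$\pi_{m,n}(F)\le E\{2\Phi(x-W)-1\}+O(\eta)=1-\alpha+2\Phi'(z)\zeta\big\{\tfrac{11}{20}-E|\Pi-\tfrac12|\big\}+o(\zeta).$$
Finally, $E|\Pi-\frac12|=\Pr\{\Pi=0\}\to e^{-1/2}>0.6$, and $\zeta$ has order $n^{1/p-1/2}$.

*Lower bound for $p=\infty$.* The Bernoulli law with mean $\theta$ has Lorenz curve $(u-1+\theta)^+/\theta$. Two such curves are at distance $|\theta-\theta'|/(\theta\vee\theta')$. The band depends only on the number $k$ of ones, and the set $I_k$ of covered values of $\theta$ is closed in $(0,1)$.

For $k=\lfloor n/2\rfloor$, Chebyshev's inequality gives $c_{m,n}\le C$. So $I_k$ has a right endpoint $\theta_0=\frac12+O(n^{-1/2})$. By Stirling's formula, this value of $k$ has probability at least $cn^{-1/2}$ under $\theta_0$. Since every $I_j$ is closed, the upper limit of the coverage as $\theta\downarrow\theta_0$ is at most the coverage at $\theta_0$ minus $cn^{-1/2}$. The laws involved belong to $\mathcal F(\infty,2)$ for large $n$. Hence the supremum of the coverage error is at least $cn^{-1/2}/2$. ∎

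*Proof of Theorem 3.* Put $v(x)=E(X^2;X\le x)$. We use the following facts from Feller (1971, Section XVII.5). We have $F\in\mathrm{DAN}$ if and only if $x^2(1-F(x))/v(x)\to0$ as $x\to\infty$. In that case also $xE(X;X>x)/v(x)\to0$. Moreover, there are $a_n\to\infty$ with $nv(a_n)\sim a_n^2$ such that $(\sum X_i-n\mu)/a_n$ has a nondegenerate normal limit.

*Sufficiency.* For each $0<\eta<1$,
$$ER_n\le\eta a_n+nE(X;X>\eta a_n)=\eta a_n+o(a_n).$$
By Fatou's lemma, $\liminf E|\sum X_i-n\mu|/a_n>0$. Thus $\rho_n(F)\to0$.

By Lemmas 2 and 3 and (5.1), the distribution function of $T$ and the conditional one of $\tilde T$ differ from $H$ by $o_P(1)$, uniformly on $[x_0,\infty)$. Below $x_0$, both are at most $10x_0+o_P(1)$. Since $x_0>0$ is arbitrary, (2.1) follows.

*Necessity.* Let $\bar X$ and $\sigma_n^2$ be the mean and variance of $F_n$. We first show that there are $c_1,c_2,c_3>0$ such that, almost surely for large $n$,
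$$1-\tilde H_{m,n}(c_1\sigma_n/\mu)\ge c_2,\qquad1-\tilde H_{m,n}(c_3\sigma_n/\mu)\le c_2/2.\tag{5.4}$$

Put $D^*(t)=\sqrt m(\tilde F_{m,n}-F_n)f_t/\sigma_n$. Since $R_n^2\le2n\sigma_n^2$, Propositions 2(a) and 3(a) with $P=P'=F_n$ give $E^*\|D^*\|^2\le C$.

By (4.1) and Proposition 2(b), $N_{F_n}(D^*)$ dominates the absolute value of a sum of conditionally independent centred terms. This sum has variance in $[1/144,1]$, and each term is bounded by $R_n/(\sigma_n\sqrt m)\le\sqrt{2\kappa}$. Its fourth moment is therefore at most $3+2\kappa$. By the Paley–Zygmund inequality, $\Pr^*\{N_{F_n}(D^*)>1/24\}$ is bounded away from zero.

Since $\max_{i\le n}X_i/n\to0$ almost surely, Proposition 3(b) gives $E^*[\tilde F_{m,n}-F_n]\to0$. By Proposition 1(c),
$$\bar X\sigma_n^{-1}\sqrt m\|\tilde L_{m,n}-L_n\|-N_{F_n}(D^*)\to0$$
in conditional probability, almost surely. This proves (5.4).

Now let $F\notin\mathrm{DAN}$. There are a constant $M_0$ and a sequence of points $x\to\infty$ with $v(x)\le M_0x^2(1-F(x))$. Along this sequence take $n=\lceil1/(1-F(x))\rceil$. The number $\Pi$ of observations above $x$ is asymptotically Poisson with mean 1.

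By Markov's inequality, with probability at least $e^{-1}-0.1-o(1)$ we have both $\Pi=0$ and $\sum X_i^21\{X_i\le x\}\le10M_0x^2$. On this event, $n\sigma_n^2\le10M_0x^2$. On the other hand, for each fixed $j$ the event $\{\Pi\ge j,\ \bar X\le x/2\}$ has probability bounded away from zero, and on it $n\sigma_n^2\ge jx^2/4$.

Choose $j$ with $c_1\sqrt j/2\ge c_3\sqrt{10M_0}$, and put $y=c_3x\sqrt{10M_0/n}/\mu$. By (5.4), the variable $1-\tilde H_{m,n}(y)$ is at most $c_2/2$ with probability bounded away from zero. It is also at least $c_2$ with probability bounded away from zero. Since $H_n(y)$ is not random, (2.1) fails. ∎

*Proof of Theorem 4.* By Theorem 3 and Lemma 1, $r\to0$. The construction of $\tilde G$ in Lemma 3 applies to almost every sample. Given $\{X_i\}_{i\ge1}$, the process $\sigma\tilde G$ has the fixed law of $Z_P$. The distribution function of $P$ equals $F$ on $[a,b)$, and is 0 or 1 elsewhere. Draw $\tilde B_n$, with fresh randomness, from the conditional law of $B$ given $Z_P=\sigma\tilde G$. Then $\tilde B_n$ is a Brownian bridge independent of $\{X_i\}$, and $\tilde Z_n=\sigma\tilde G$.

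The quantile functions of $P_n$ and $\tilde P$ are $\varphi_n\circ Q_n$ and $\varphi_n\circ\tilde Q_{m,n}$, and $\tilde D\circ\varphi_n=\tilde D$. Let $\tilde\mu$ be the mean of $\tilde P$. On the event $\{\varepsilon,\tilde\varepsilon\le1/2\}$, whose probability tends to one, Proposition 1(b) supplies $\tau_n(u)$ with
$$\sqrt m(L_{\tilde P}-L_{P_n})(u)=\frac\sigma{\tilde\mu}\{\tilde D(\tau_n(u))-L_{P_n}(u)\tilde D(\infty)\}.$$
Off this event, set $\tau_n=Q_n$.

By the proofs of Lemmas 2 and 3, the left side differs uniformly from $\sqrt m(\tilde L_{m,n}-L_n)$ by $O_P(\sigma r)$. Also $\|\tilde D-\tilde G\|=O_P(r)$ and $\|\tilde G\|=O_P(1)$. Since $|\mu-\mu_0|\le\omega/n\le9r^2\mu_0$, we have $\tilde\mu/\mu=1+O_P(r)$. Finally, $T=O_P(1)$, (5.3) and Lemma 1 give $\|L_{P_n}-L_F\|=O_P(r)$. The total error is thus $O_P(\sigma r)$, and $\sigma r=ER_n/\sqrt n$. ∎

To recover Theorem 3 of [S], let $EX^2<\infty$ and let $Q$ be continuous on $[0,1)$. Then $ER_n=o(\sqrt n)$. By Lemma 5.1 of M. Csörgő, S. Csörgő and Horváth (1986), $\int_0^uB\,dQ$ is almost surely continuous on $[0,1]$. So $t\mapsto\int_0^t\tilde B_n(F(x))\,dx$ is continuous on $[0,\infty]$, and its law does not depend on $n$.

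The monotone functions $Q_n$ and $\tilde Q_{m,n}$ take values in $[Q(0),Q(1-)]$ and converge pointwise in probability to $Q$. The convergence is therefore uniform in the metric $|\arctan x-\arctan y|$. Since $a\to Q(0)$ and $b\to Q(1-)$, it follows that
$$\sup_{0<u<1}\Big|\tilde Z_n(\tau_n(u))+\int_0^u\tilde B_n\,dQ\Big|+\Big|\tilde Z_n(\infty)+\int_0^1\tilde B_n\,dQ\Big|=o_P(1).$$
Thus the approximating process in Theorem 4 may be replaced by the Gaussian process of [S]. Lastly, [S] uses step-function versions of $L_n$ and $\tilde L_{m,n}$. These differ from ours by $O_P(\max_{i\le n}X_i/n)=o_P(n^{-1/2})$.

**References**

[S] The source manuscript, on bootstrapped mean residual life, total time on test and Lorenz processes.

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.

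Bogachev, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Csörgő, M., Csörgő, S. and Horváth, L. (1986). *An Asymptotic Theory for Empirical Reliability and Concentration Processes.* Springer.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Giné, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* 17.

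Goldie, C. M. (1977). Convergence theorems for empirical Lorenz curves and their inverses. *Adv. Appl. Probab.* 9.

Gribkova, N., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

Horváth, L. and Yandell, B. S. (1987). Convergence rates for the bootstrapped product-limit process. *Ann. Statist.* 15.

Koltchinskii, V. I. (1994). Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.* 7.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. verw. Gebiete* 32.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mattner, L. (2024). A convolution inequality, yielding a sharper Berry–Esseen theorem for summands Zolotarev-close to normal. *Theory Probab. Math. Statist.* 111.

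Ogryczak, W. and Ruszczyński, A. (2002). Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* 13.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.
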